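# Ranked Voting on Social Networks with Arbitrary Weights and Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Procaccia, Shah, and Sodomka showed that a broad family of voting rules recovers a ground truth ranking on any large social network, provided that voters average their conversations once and that well-connected voters spread their weight. We remove the condition on the weights and prove that the error probability decays exponentially. For pairwise-majority consistent rules, our exponent is the best that any rule can achieve. We then address their open problem on repeated and asynchronous updates. Under their weight condition, $n$ voters can safely deliberate for $T$ rounds if and only if $2\log^* n-T\to\infty$. We also find the exact thresholds for polynomially spread weights and for equal weights. Beyond each threshold every rule fails, even one that knows the network.

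## 1 Introduction

When votes are noisy estimates of an objectively correct ranking, a voting rule should find that ranking with probability tending to one as the electorate grows. Caragiannis et al. [2013] call this property *accuracy in the limit*. It is well understood for independent votes. Voters who talk to one another, however, share their mistakes, and the designer of the rule rarely knows who talked to whom.

Procaccia, Shah, and Sodomka [2015] model this situation by placing independent Gaussian quality estimates on the edges of a network. Each voter $v$, of degree $d_v$, ranks the alternatives by a weighted average of the estimates on her edges. Their main theorem says that PM-c rules, strict positional scoring rules, and the modal ranking rule are accurate in the limit on every network, *if* the squared weights of each high-degree voter sum to at most $C/\ln d_v$, for a specific constant $C$. The proof yields only a polynomial error bound, and it covers a single round of averaging. They leave multiple and asynchronous updates open. Our goal is to

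> *... determine which conditions on the weights and on the length of deliberation are really needed for voting to find the truth on every network.*

**Our Model and Results.** The first round of our model is the model of Procaccia et al. In each of $T-1$ further rounds, any voter may move her estimates toward a weighted average of her neighbors' estimates.

For one round (Section 5), we show that no condition on the weights is needed, and that all three families err with exponentially small probability. PM-c rules attain the optimal worst-case exponent among all rules.

For many rounds (Section 6), the weights do matter. With $n$ voters, the same rules are accurate in the limit exactly under the following conditions.

| Weights | Schedule | Condition on $T=T(n)$ |
|---|---|---|
| arbitrary | any | $T=1$ for all large $n$ |
| $\sum_e w_v(e)^2\le C/\ln d_v$ | any | $2\log^* n-T\to\infty$ |
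| $\sum_e w_v(e)^2\le C d_v^{-\beta}$, $0<\beta<1$ | any | $\dfrac{2\ln\ln n}{\ln(1/\beta)}-T\to\infty$ |
| equal | any | $T=o(n)$ |
| equal | synchronous | none |

*Table 1. The bounds in the second and third rows apply only to voters of degree at least a constant. $\log^*$ is the iterated logarithm.*

The theorem of Procaccia et al. is contained in the case $T=1$ of the second row. For PM-c rules and strict scoring rules, the entire table extends to non-Gaussian noise of bounded variance (Section 7).

## 2 Related Work

The closest work is that of Procaccia et al. [2015], which builds on the two-alternative model of Conitzer [2013]. We know of no later strengthening of their theorem. Pivato [2017] proves general jury theorems when the average covariance between voters vanishes, with applications to networks and to DeGroot deliberation. Other models of social influence include majority dynamics [Mossel et al., 2014] and repeated interaction with zealots [Braha and de Aguiar, 2026].

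Our later rounds follow DeGroot [1974]. Golub and Jackson [2010] show that the limiting consensus is correct when no agent retains substantial influence. Bullo et al. [2020] characterize correctness of the *average* opinion at finite times through the column sums of the influence matrix. They also give a tree on which influence concentrates after logarithmically many rounds. Both papers place the signals on vertices. We borrow their idea of tracking the largest influence. Our task is to bound it over all networks from local conditions, and to pass from averages to ranked votes.

Our one-round bound uses the inequality of Finner [1992]. For PM-c rules it also follows from the read-$k$ tail bound of Gavinsky et al. [2015], once one observes that the votes form a read-2 family, and our matching lower bound adapts their tightness example. For many rounds, Procaccia et al. suggested Gaussian hypercontractivity as a tool. We use a generalization of it due to Chen et al. [2015]. Dirichlet energy, which appears in Lemma 4, is a standard potential for asynchronous averaging; see Elboim et al. [2022].

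## 3 Preliminaries

Let $A$ be a set of $m\ge2$ alternatives and $\mathcal L(A)$ the set of rankings of $A$. We write $\sigma(a)$ for the position of $a$ in $\sigma$. A voting rule maps a profile of $n$ rankings to a ranking. We study three families.

- *PM-c rules* [Caragiannis et al., 2013] return $\sigma$ whenever, on each pair of alternatives, a strict majority agrees with $\sigma$. Examples are the rules of Kemeny, Copeland, and Schulze.
- *Strict positional scoring rules* give $\alpha_i$ points for position $i$, where $\alpha_1>\dots>\alpha_m$, and sort by total score. We normalize $\alpha_1-\alpha_m=1$ and put $\rho=\min_i(\alpha_i-\alpha_{i+1})$.
- *The modal ranking rule* [Caragiannis et al., 2014] returns the most frequent vote.

We use two published inequalities. In both, the $F_v$ are nonnegative measurable functions.

**Fact 1** [Finner, 1992]. *Suppose each $F_v$ depends on a subset of a finite family of independent random vectors, and each vector is used by at most two of the functions. Then $\mathbb E\prod_v F_v\le\prod_v(\mathbb E F_v^2)^{1/2}$.*

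**Fact 2** [Chen et al., 2015, Theorem 1(i)]. *Let $U_1,\dots,U_n$ be centered, jointly Gaussian vectors whose joint covariance matrix $\mathbf S$ has diagonal blocks $\mathbf S_{vv}$. If $\mathbf S\preceq\operatorname{diag}(p_1\mathbf S_{11},\dots,p_n\mathbf S_{nn})$, then $\mathbb E\prod_v F_v(U_v)\le\prod_v(\mathbb E F_v(U_v)^{p_v})^{1/p_v}$.*

## 4 Our Model

The voters are the $n$ vertices of a simple undirected graph $G=(V,E)$ without isolated vertices. Voter $v$ has incident edges $E(v)$, neighbors $\Gamma(v)$, and degree $d_v$.

- *Ground truth.* Alternative $a$ has quality $\mu_a$, and $\sigma^*$ sorts by decreasing quality. We assume $|\mu_a-\mu_b|\ge\Delta>0$ for $a\ne b$. (Procaccia et al. print this inequality reversed, but their proofs use it as stated here.)
- *Quality estimates.* The variables $X_{e,a}\sim\mathcal N(\mu_a,\nu_{e,a}^2)$, for $e\in E$ and $a\in A$, are independent, with $0<\nu_{e,a}\le\nu$. The noise is *neutral* if $\nu_{e,a}$ does not depend on $a$. Equal variance is a special case.
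- *Aggregation rules.* In round $t$, voter $v$ has a probability vector $w_v^t$ on $E(v)$ and a step size $r_v^t\in[0,1]$, all fixed in advance. Her estimates are $Y^1_{v,a}=\sum_{e\in E(v)}w_v^1(e)X_{e,a}$ and, for $2\le t\le T$,
$$Y^t_{v,a}=(1-r_v^t)\,Y^{t-1}_{v,a}+r_v^t\sum_{u\in\Gamma(v)}w_v^t(uv)\,Y^{t-1}_{u,a}.$$
The step sizes form the *schedule*, which is *synchronous* if they all equal 1. The weights are *equal* if $w_v^t(e)=1/d_v$ always.
- *Voting rule.* Voter $v$ submits the ranking $\sigma_v$ that sorts the $Y^T_{v,a}$ in decreasing order. A rule *errs* if it does not return $\sigma^*$. It is *accurate in the limit* on a class of instances if, for fixed $m,\Delta,\nu$, its worst-case error probability over the $n$-voter instances of the class tends to 0.

We call a rule *covered* if it is PM-c, or if the noise is neutral and it is a strict scoring rule or the modal ranking rule. Neither neutrality nor strictness can simply be dropped [Procaccia et al., 2015, Theorem 2 and Appendix B].

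By linearity, $Y^T_{v,a}=\sum_e M_{ve}X_{e,a}$ for a nonnegative $V\times E$ matrix $M$ whose rows sum to 1. Write $\zeta_{v,a}=Y^T_{v,a}-\mu_a$, and let $\kappa=\|M\|^2$ be the squared spectral norm. Jensen's inequality gives $\|Mz\|^2\le\sum_{v,e}M_{ve}z_e^2$, so
$$\kappa\le\max_{e}\sum_v M_{ve}.\tag{1}$$

## 5 One Round

Put $\theta=\Delta/(\sqrt2\,\nu)$ and $q=\Phi(-\theta)<1/2$, where $\Phi$ is the standard normal distribution function. We attach two numbers to each covered rule.

| Rule | $K$ | $\gamma$ |
|---|---|---|
| PM-c | $\binom m2$ | $1-2q$ |
| strict scoring | $m-1$ | $\rho(1-2q)$ |
| modal ranking | $m!-1$ | $(1-\exp(-2\theta^2))/m!$ |

The first lemma reduces each rule to $K$ tests, each of which a single vote passes on average. It holds for every $T$ and is proved in Appendix A.

**Lemma 1.** *For each covered rule $f$ there are $K$ functions $\phi:\mathcal L(A)\to[-1,1]$, called tests, such that:*

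1. *$f$ returns $\sigma^*$ whenever $\sum_v\phi(\sigma_v)>0$ for every test $\phi$;*
2. *$\phi(\sigma^*)\ge\gamma$ and $\mathbb E\,\phi(\sigma_v)\ge\gamma$ for every test $\phi$ and voter $v$.*

Procaccia et al. count the voters with whom a given voter is correlated, which forces them to treat high degrees separately. We instead count the voters who hear a given conversation, and there are only two.

**Theorem 1.** *Let $T=1$. On every network and for all weights, a covered rule errs with probability at most $K(1-\gamma^2)^{n/4}$. In particular, a PM-c rule errs with probability at most*
$$\binom m2\big(4q(1-q)\big)^{n/4}.$$

*Proof.* Fix a test, let $Z_v=\phi(\sigma_v)$, and choose $\lambda>0$ with $\tanh\lambda=\gamma$. By convexity, $\exp(-\lambda z)\le\cosh\lambda-z\sinh\lambda$ on $[-1,1]$. Hence
$$\mathbb E\exp(-\lambda Z_v)\le\cosh\lambda-\gamma\sinh\lambda=\sqrt{1-\gamma^2}.$$
The vector $(X_{e,a})_{a\in A}$ affects only the endpoints of $e$, so Fact 1 gives
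$$\Pr\Big[\sum_vZ_v\le0\Big]\le\mathbb E\prod_v\exp(-\lambda Z_v/2)\le\prod_v\big(\mathbb E\exp(-\lambda Z_v)\big)^{1/2}\le(1-\gamma^2)^{n/4}.$$
A union bound over the tests finishes the proof. ■

The bound for PM-c rules vanishes even with $m=\exp(o(n))$ alternatives. For fixed $m,\Delta,\nu$, no rule improves on it by more than a factor $O(n)$, as we prove in Appendix B.

**Theorem 2.** *Let $T=1$, $n\ge2$, and $k=\lceil n/2\rceil$. There is a weighted network with all variances equal to $\nu^2$ on which every rule, even a randomized rule that knows the network and the weights, has worst-case error probability over $\mu$ at least*
$$\frac{\sqrt q}{2(k+1)}\big(4q(1-q)\big)^{k/2}.$$

## 6 Many Rounds

After two rounds, one conversation may affect every vote, so Fact 1 no longer applies. We first show that the error is controlled by $\kappa$, and then bound $\kappa$ for each class of weights.

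**Lemma 2.** *For all $T$, weights, and schedules, a covered rule $f$ errs with probability at most $K\exp(-c_f\,n/\kappa)$, where $c_f=\gamma^2\theta^2/(16\ln(2m/\gamma))$.*

Fact 2 assigns a large exponent to a voter whose estimates have small variance. Such a voter almost always votes $\sigma^*$, and the two effects cancel. A similar gain for nearly constant variables appears in Kearns and Saul [1998].

*Proof.* Fix a test and let $Z_v=\phi(\sigma_v)$. For a PM-c rule, the test depends only on the order of one pair $a,b$ (Appendix A), and we put $U_v=(\zeta_{v,a}-\zeta_{v,b})/(\sqrt2\nu)$. For the other rules we put $U_v=(\zeta_{v,a}/\nu)_{a\in A}$.

In both cases $Z_v$ is a function of $U_v$. The joint covariance of the $U_v$ is $\Sigma\otimes I$, where $\Sigma=M\Lambda M^{\top}$ and $\Lambda$ is diagonal with entries in $(0,1]$. Thus $\Sigma\preceq\kappa I$ and $s_v:=\Sigma_{vv}\in(0,1]$. The Gaussian tail bound, applied to the pair $a,b$ or to the $m-1$ consecutive pairs of $\sigma^*$, gives
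$$\Pr[Z_v\ne\phi(\sigma^*)]\le m\exp\big(-\theta^2/(2s_v)\big).\tag{2}$$

Let $\lambda=\gamma\theta^2/(8\ln(2m/\gamma))\le\theta^2/8$ and $\ell_v=\lambda/s_v$. We claim that
$$\ln\mathbb E\exp(-\ell_vZ_v)\le-\ell_v\gamma/2.\tag{3}$$

1. Suppose $\ell_v\le\gamma$. Hoeffding's lemma bounds the left side by $-\ell_v\gamma+\ell_v^2/2$, which gives (3).
2. Suppose $\ell_v>\gamma$, so that $\theta^2/s_v>8\ln(2m/\gamma)$. By (2) and $\phi(\sigma^*)\ge\gamma$,
$$\mathbb E\exp(-\ell_vZ_v)\le\exp(-\ell_v\gamma)\Big(1+m\exp\big(2\ell_v-\theta^2/(2s_v)\big)\Big).$$
Since $2\ell_v\le\theta^2/(4s_v)$, the second term in the parentheses is at most $m\exp(-\theta^2/(4s_v))\le\gamma^2/(4m)\le\ell_v\gamma/2$. This gives (3).

Now apply Fact 2 with $p_v=\kappa/s_v$:
$$\Pr\Big[\sum_vZ_v\le0\Big]\le\mathbb E\prod_v\exp(-\lambda Z_v/\kappa)\le\prod_v\big(\mathbb E\exp(-\ell_vZ_v)\big)^{s_v/\kappa}\le\exp\Big(-\frac{n\lambda\gamma}{2\kappa}\Big).$$
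A union bound over the tests finishes the proof. ■

**Spread weights.** Let $W_v=\max_t\sum_e w_v^t(e)^2$. Fix constants $C>0$ and $D\ge3$, and let $g(x)=\exp(x)$ or $g(x)=x^{1/\beta}$ with $0<\beta<1$. We call the weights *$g$-spread* if
$$d_v\le g(C/W_v)\quad\text{whenever }d_v\ge D.$$
The two choices of $g$ give the second and third rows of Table 1. With $p=2$ and $p=1/\beta$, respectively, they satisfy:

- (G1) $g$ is convex and increasing on $(0,\infty)$, and $g(2)>2$.
- (G2) $g(x)g(y)\le g(xy)$ for $x,y\ge2$.
- (G3) $g(\lambda x)\ge\lambda^pg(x)$ for $\lambda\ge1$ and $x\ge2$. In particular, $g(x)/x$ is nondecreasing on $[2,\infty)$.

Define $N_0=2$, $N_{j+1}=g(N_j)$, and $g^*(n)=\min\{j:N_j\ge n\}$. Up to an additive constant, $g^*(n)$ equals $\log^*n$ in the first case and $\ln\ln n/\ln(1/\beta)$ in the second.

The next lemma is the core of the argument. It says that the audience of a conversation grows by one application of $g$ every *two* rounds, whatever the size of the network.

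**Lemma 3.** *For each $\eta\in(0,1)$ there is $j_0=j_0(\eta,g,C,D)$ such that, for $g$-spread weights, any schedule, and any edge $e$, at most $N_{\lceil T/2\rceil+j_0}$ voters have $M_{ve}>\eta$.*

*Proof.* By appending a round with zero step sizes, assume $T$ is even. Enlarge $C$ so that $C\ge2$ and $g(C)\ge D$. Since $W_v\le1$, we now have $d_v\le g(C/W_v)$ for all $v$.

*The audience.* Let $\delta_t=\eta2^{-t}$ and $S_0=\emptyset$. Let $S_1$ consist of the endpoints $v$ of $e$ with $w^1_v(e)\ge\delta_1$, and for $t\ge2$ let
$$S_t=S_{t-1}\cup\Big\{v:\sum_{u\in\Gamma(v)\cap S_{t-1}}w_v^t(uv)\ge\delta_t\Big\}.$$
If $v\notin S_t$, the coefficient of $X_{e,a}$ in $Y^t_{v,a}$ is at most $\delta_1+\dots+\delta_t<\eta$. This follows by induction: $v$ lies outside $S_{t-1}$, she puts weight less than $\delta_t$ on $S_{t-1}$, and all coefficients are at most 1. It therefore suffices to bound $|S_T|$.

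Set $k_v=1$ for $v\in S_1$, and $k_v=|\Gamma(v)\cap S_{t-1}|\ge1$ for $v\in S_t\setminus S_{t-1}$ with $t\ge2$. If $v$ enters at time $t$, Cauchy–Schwarz gives $\delta_t^2\le k_vW_v$. The numbers $C_t=C/\delta_t^2$ increase with $t$, so
$$d_v\le g(C_tk_v)\quad\text{for all }v\in S_t.\tag{4}$$

*Growth over two rounds.* Let $Q_t=2+\sum_{v\in S_t}d_v$. Fix $0\le t\le T-2$, and write $Q=Q_t$ and $c=C_{t+2}\ge2$. We have $|S_1|\le2$, and each $u\in S_{t+1}\setminus S_1$ has $k_u\le|\Gamma(u)\cap S_t|$. Hence
$$\sum_{u\in S_{t+1}}k_u\le Q.\tag{5}$$
By (4), (5), and the monotonicity of $g(x)/x$,
$$\sum_{u\in S_{t+1}}d_u\le\sum_{u\in S_{t+1}}\frac{k_u}{Q}\,g(cQ)\le g(cQ).\tag{6}$$

Next take $v\in S_{t+2}\setminus S_{t+1}$. Let $R=\Gamma(v)\cap S_{t+1}$ and $Q'=\sum_{u\in R}k_u\le Q$. Since $k_v=|R|$, we can write $ck_v=\sum_{u\in R}\frac{k_u}{Q'}\cdot\frac{cQ'}{k_u}$. Then (4), Jensen's inequality, and the monotonicity of $g(x)/x$ give
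$$d_v\le g(ck_v)\le\sum_{u\in R}\frac{k_u}{Q'}\,g\Big(\frac{cQ'}{k_u}\Big)\le\sum_{u\in R}\frac{k_u}{Q}\,g\Big(\frac{cQ}{k_u}\Big).$$
Sum this over $v$. Each $u\in S_{t+1}$ appears at most $d_u\le g(ck_u)$ times, so by (G2) and (5),
$$\sum_{v\in S_{t+2}\setminus S_{t+1}}d_v\le\sum_{u\in S_{t+1}}\frac{k_u}{Q}\,g(ck_u)\,g\Big(\frac{cQ}{k_u}\Big)\le g(c^2Q).\tag{7}$$
Adding (6) and (7) and using (G3), we get
$$Q_{t+2}\le3g(c^2Q)\le g(3C_{t+2}^2Q_t).\tag{8}$$

*Solving the recursion.* We have $3C_{2j+2}^2=B\cdot256^j$ with $B=768C^2/\eta^4$. For $z_j=B\cdot256^jQ_{2j}$, inequality (8) reads $z_{j+1}\le B\cdot256^{j+1}g(z_j)$. Let
$$\lambda_j=\big(B\cdot256^{\,j+p/(p-1)}\big)^{1/(p-1)}\ge1,$$
so that $\lambda_j^p=B\cdot256^{j+1}\lambda_{j+1}$. By (G3),
$$\lambda_{j+1}z_{j+1}\le\lambda_j^pg(z_j)\le g(\lambda_jz_j).$$
Choose $j_0$ with $N_{j_0}\ge\lambda_0z_0=2B\lambda_0$. By induction $\lambda_jz_j\le N_{j+j_0}$, and so $|S_T|\le Q_T\le N_{T/2+j_0}$. ■

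**Equal weights.** Here influence can concentrate only through the schedule, and only slowly.

**Lemma 4.** *With equal weights, $\kappa\le2$ for the synchronous schedule, and $\kappa\le4T$ for every schedule.*

*Proof.* For $z\in\mathbb R^E$, let $x^t\in\mathbb R^V$ be the estimates after round $t$ when the edges carry the values $z$. Thus $x^T=Mz$.

*Synchronous schedule.* Let $z$ be the indicator of an edge. Then $\sum_vd_vx_v^1=2$, and a synchronous round preserves this sum. So every column sum of $M$ is at most 2, and (1) applies.

*Any schedule.* Since $M$ is nonnegative, it suffices to bound $\|Mz\|$ for $z\ge0$. Define the positive semidefinite forms $\mathcal E_\pm(x)=\sum_{uv\in E}(x_u\pm x_v)^2$, and note that
$$\mathcal E_+(x)+\mathcal E_-(x)=2\sum_vd_vx_v^2.\tag{9}$$
Let $y^t=x^t-x^{t-1}$ and $(Lx)_v=\sum_{u\in\Gamma(v)}(x_v-x_u)$. Then $y_v^t=-r_v^t(Lx^{t-1})_v/d_v$. Because $0\le r_v^t\le1$, we have $y_v^t(Lx^{t-1})_v\le-d_v(y_v^t)^2$. Together with (9), this gives
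$$\mathcal E_-(x^t)=\mathcal E_-(x^{t-1})+2\langle y^t,Lx^{t-1}\rangle+\mathcal E_-(y^t)\le\mathcal E_-(x^{t-1})-\mathcal E_+(y^t).$$
Hence $\sum_{t=2}^T\mathcal E_+(y^t)\le\mathcal E_-(x^1)$. Applying Cauchy–Schwarz to $x^T=x^1+y^2+\dots+y^T$, and then (9), we obtain
$$\mathcal E_+(x^T)\le T\big(\mathcal E_+(x^1)+\mathcal E_-(x^1)\big)=2T\sum_vd_v(x_v^1)^2\le2T\sum_v\sum_{e\in E(v)}z_e^2=4T\|z\|^2.$$
Finally, $x^T\ge0$ and no vertex is isolated, so $\|x^T\|^2\le\mathcal E_+(x^T)$. ■

We can now prove the main result.

**Theorem 3.** *Fix a row of Table 1 and a function $T=T(n)$.*

1. *If the condition of the row holds, every covered rule is accurate in the limit on the instances of that row. With equal weights, its error probability is at most $K\exp(-c_fn/(4T))$ for any schedule, and at most $K\exp(-c_fn/2)$ for the synchronous schedule.*
2. *If the condition fails, no rule is accurate in the limit on those instances. This holds even for equal variances, weights that do not change over time, and randomized rules that know the network, the weights, and the schedule.*

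*Proof.* Part 2 is proved in Appendix C. In part 1, the first row follows from Theorem 1, and the last two rows from Lemmas 2 and 4.

In the remaining rows the weights are $g$-spread and $2g^*(n)-T\to\infty$. Fix $\eta\in(0,1)$ and take $j_0$ from Lemma 3. For large $n$ we have $\lceil T/2\rceil+j_0\le g^*(n)-2$, so $N=N_{\lceil T/2\rceil+j_0}$ satisfies $g(N)<n$. By (G3), $g(N)\ge(N/2)^p$, and hence $N\le2n^{1/p}$. Lemma 3 and (1) give $\kappa\le\eta n+2n^{1/p}$. Since $p>1$ and $\eta$ is arbitrary, $\kappa/n\to0$ uniformly over the class. Lemma 2 completes the proof. ■

## 7 Non-Gaussian Noise

We now replace the Gaussian assumption by the following one.

**Quality estimates.** Let $X_{e,a}=\mu_a+\xi_{e,a}$, where the $\xi_{e,a}$ are independent with variance at most $\nu^2$. Their distribution may depend on $e$ but not on $a$. Voters break ties arbitrarily.

**Theorem 4.** *In this model, every PM-c rule and every strict scoring rule errs with probability $O(\kappa/n)$, where the constant depends only on $m$, $\nu/\Delta$, and (for scoring rules) $\rho$. Consequently, the conditions in Table 1 remain necessary and sufficient for these rules.*

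*Proof.* Consider a strict scoring rule, and extend its scores to a piecewise linear function $\alpha$ on $[1,m]$. Its slopes lie in $[-1,-\rho]$. Let $\psi(y)=\min\{1,\max\{0,2y/\Delta\}\}$. Fix $a,b$ with $\mu_a>\mu_b$ and a voter $v$, and abbreviate $Y_c=Y^T_{v,c}$ and $\zeta_c=\zeta_{v,c}$. Define
$$R^+=1+\sum_{c\ne a}\psi(Y_c-Y_a+\Delta/2),\qquad R^-=1+\sum_{c\ne b}\psi(Y_c-Y_b).$$
Then $R^+\ge\sigma_v(a)$ and $R^-\le\sigma_v(b)$. So $Z_v=\alpha(R^+)-\alpha(R^-)$ is at most $\alpha_{\sigma_v(a)}-\alpha_{\sigma_v(b)}$.

*Expectation.* The $\zeta_c$ are i.i.d. with variance at most $\nu^2$. Let $\tilde R^-$ be the value of $R^-$ after exchanging $\zeta_a$ and $\zeta_b$, which has the same distribution as $R^-$. For $c\notin\{a,b\}$, the term of $c$ in $\tilde R^-$ is at least $\psi(Y_c-Y_a+\Delta)$, and hence at least its term in $R^+$. Therefore
$$\tilde R^--R^+\ge\psi(\zeta_b-\zeta_a+\Delta)-\psi(\zeta_b-\zeta_a-\Delta/2)\ge\mathbb I\big[|\zeta_a-\zeta_b|\le\Delta/2\big].$$
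By Chebyshev's inequality, $\zeta_a$ lies in a fixed interval of length $4\nu$ with probability at least $3/4$. Split this interval into $J=\lceil8\nu/\Delta\rceil$ equal pieces. By Cauchy–Schwarz, $\zeta_a$ and $\zeta_b$ lie in a common piece with probability at least $9/(16J)$. Hence $\mathbb EZ_v\ge9\rho/(16J)$.

*Variance.* The variable $Z_v$ is $(4m/\Delta)$-Lipschitz in each $Y_c$. So $\sum_vZ_v$ is Lipschitz in $X_{e,c}$ with constant $(4m/\Delta)\sum_vM_{ve}$. The Efron–Stein inequality gives
$$\operatorname{Var}\Big(\sum_vZ_v\Big)\le\frac{16m^3\nu^2}{\Delta^2}\,\|M^\top\mathbf 1\|^2\le\frac{16m^3\nu^2}{\Delta^2}\,\kappa n.$$

By Chebyshev's inequality, $a$ outscores $b$ except with probability $O(\kappa/n)$, and we take a union bound over pairs. This also handles PM-c rules, because the majority comparison of $a$ and $b$ is the scoring rule $(1,0)$ on $\{a,b\}$.

Under each condition of Table 1 we have $\kappa=o(n)$, by (1) when $T=1$ and by Section 6 otherwise. Necessity follows from Theorem 3, since equal-variance Gaussian noise is a special case. ■

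## 8 Discussion

**The role of the weights.** Spreading one's weight is irrelevant after a single round, but it determines how long deliberation can safely continue. Between the third and fourth rows of Table 1 lies the class $W_v\le C/d_v$ with $C>1$, whose exact threshold we have not determined.

**Exponents and noise.** We have shown the exponent of Theorem 1 to be optimal only for PM-c rules. Theorem 4 makes no claim about the modal ranking rule.

**Adaptive voters.** Our weights and schedules are fixed before the conversations take place. Voters who favor like-minded neighbors make the dynamics nonlinear, and our multi-round arguments do not cover them.

## A Proof of Lemma 1

Jiang et al. [2014] and Procaccia et al. [2015, Lemmas 2 and 3] obtain margins of this kind, without explicit constants, by swapping alternatives. We give direct quantitative arguments.

Name the alternatives $1,\dots,m$ so that $\mu_1>\dots>\mu_m$. Fix a voter, and write her vote as $\sigma$ and her final estimates as $Y_a=\mu_a+\zeta_a$. The $\zeta_a$ are independent centered Gaussians with variances in $(0,\nu^2]$, and they are identically distributed if the noise is neutral. Ties have probability zero. For each family below, property 1 and the bound $\phi(\sigma^*)\ge\gamma$ are immediate, so we only bound the expectation.

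**PM-c Rules.** For each pair $a<b$, let $\phi(\sigma)=1$ if $\sigma$ ranks $a$ above $b$, and $\phi(\sigma)=-1$ otherwise. The Gaussian $Y_a-Y_b$ has mean at least $\Delta$ and variance at most $2\nu^2$. So it is negative with probability at most $q$, and $\mathbb E\phi\ge1-2q$.

**Strict Scoring Rules.** For each $a<m$, let $b=a+1$ and $\phi(\sigma)=\alpha_{\sigma(a)}-\alpha_{\sigma(b)}$. Exchange $\zeta_a$ and $\zeta_b$ to obtain estimates $Y'$ and a ranking $\sigma'$ distributed as $\sigma$.

Since $Y'_b<Y_a$, each $c\notin\{a,b\}$ that is above $a$ in $\sigma$ is above $b$ in $\sigma'$. Also, $b$ is above $a$ in $\sigma$ exactly when $\zeta_b-\zeta_a>\mu_a-\mu_b$, whereas $a$ is above $b$ in $\sigma'$ exactly when $\zeta_b-\zeta_a>-(\mu_a-\mu_b)$. Hence
$$\sigma'(b)\ge\sigma(a)+\mathbb I\big[|\zeta_a-\zeta_b|<\Delta\big].$$
The indicator has expectation at least $1-2q$. Therefore $\mathbb E\phi=\mathbb E[\alpha_{\sigma(a)}-\alpha_{\sigma'(b)}]\ge\rho(1-2q)$.

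**Modal Ranking Rule.** For each $\tau\ne\sigma^*$, let $\phi(\sigma)=\mathbb I[\sigma=\sigma^*]-\mathbb I[\sigma=\tau]$. Let $\tau_i$ be the alternative in position $i$ of $\tau$, and let $\omega^2\le\nu^2$ be the common variance of the $\zeta_a$. Put
$$H(y)=\sum_{i=1}^m(\mu_i-\mu_{\tau_i})y_i=\sum_{k=1}^{m-1}(y_k-y_{k+1})\sum_{i\le k}(\mu_i-\mu_{\tau_i}).$$
The density of $(Y_{\tau_1},\dots,Y_{\tau_m})$ is $\exp(-H/\omega^2)$ times that of $(Y_1,\dots,Y_m)$. Thus
$$\mathbb E\phi=\mathbb E\Big[\mathbb I[Y_1>\dots>Y_m]\,\big(1-\exp(-H(Y)/\omega^2)\big)\Big].$$
Every inner sum in $H$ is nonnegative, and at least one is at least $\Delta$. So the integrand is nonnegative. On the event $\zeta_1>\dots>\zeta_m$, which has probability $1/m!$, all gaps $Y_k-Y_{k+1}$ are at least $\Delta$, and $H(Y)\ge\Delta^2$. Hence $\mathbb E\phi\ge(1-\exp(-\Delta^2/\nu^2))/m!=\gamma$. ■

## B No Rule Beats the PM-c Exponent

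*Proof of Theorem 2.* For even $n$, take a perfect matching. For odd $n$, take a matching together with one path on three vertices, whose middle voter puts all her weight on one edge. In both cases there are $k$ edges, and each vote is the ranking of the estimates on a single edge.

Consider two ground truths, with $(\mu_a,\mu_b)=(\Delta,0)$ and $(\mu_a,\mu_b)=(0,\Delta)$. In both, give the remaining alternatives the qualities $-R,-2R,\dots$, and let $R\to\infty$ with $n$ fixed. With probability tending to 1, the profile is a fixed function of $k$ independent bits, which record the order of $a$ and $b$ on each edge. Each bit is wrong with probability $q$.

Let $P$ and $P'$ be the laws of the bits under the two ground truths. For any rule, the two error probabilities sum, up to a term that vanishes as $R\to\infty$, to at least
$$\sum_{x\in\{0,1\}^k}\min\{P(x),P'(x)\}\ge\binom{k}{\lceil k/2\rceil}q^{\lceil k/2\rceil}(1-q)^{\lfloor k/2\rfloor}\ge\frac{2^k}{k+1}\sqrt q\,\big(q(1-q)\big)^{k/2}.$$
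The supremum of the error probability over $\mu$ is at least half of this. ■

## C Every Rule Fails Beyond the Thresholds

*Proof of Theorem 3, part 2.* Let all variances equal $\nu^2$. Fix two different ground truths that are permutations of $(\Delta,2\Delta,\dots,m\Delta)$, and fix a ranking $\tau$. For infinitely many $n$, we construct an instance in which, under either ground truth, all voters submit $\tau$ with probability at least a constant $\pi>0$. Any rule then errs with probability at least $\pi/2$ under one of the two. Below, a voter *holds* her vector of $m$ estimates.

**A chain of hubs.** Given positive integers $s_0,s_1,\dots$, take disjoint layers $L_i$ of $s_i$ voters each, and hubs $h_1,h_2,\dots$. Hub $h_{i+1}$ is adjacent to all of $L_i\cup L_{i+1}$ and divides her weight equally over $L_i$. For $i\ge1$, the voters of $L_i$ put all their weight on $h_i$. The voters of $L_0$ have $h_1$ as their only neighbor. The schedule is synchronous.

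Keep the first $n>s_0$ voters in the order $h_1,L_0,L_1,h_2,L_2,h_3,\dots$. Each remaining voter keeps all the neighbors to whom she gives positive weight.

Let $\bar X$ be the average of the estimate vectors on the $s_0$ edges between $h_1$ and $L_0$. Hub $h_1$ holds $\bar X$ in rounds 1 and 2. By induction she holds it in every round, and $L_0$ holds it from round 2 on. It follows that, for $i\ge1$, hub $h_i$ holds $\bar X$ from round $2i-1$ on, and $L_i$ holds it from round $2i$ on.

So if $T\ge2$ and $s_{\lfloor T/2\rfloor}\ge n$, every voter submits the ranking of $\bar X$. This ranking equals $\tau$ with a positive probability that depends on $s_0$ but not on $n$.

**Arbitrary weights.** If $T\ge2$ for infinitely many $n$, use the chain with $s_0=1$ and $s_i=n$ for $i\ge1$.

**Spread weights.** If the condition fails, there is a constant $B\ge0$ with $T\ge2g^*(n)-B$ for infinitely many $n$. Choose an integer $j_1\ge B/2+1$, and $\lambda\ge\max\{1,1/C\}$ with $(C\lambda)^p\ge4\lambda$. Use the chain with $s_i=\lceil\lambda N_{i+j_1}\rceil$.

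Voters in the layers have degree at most $2<D$. Hub $h_{i+1}$ has $W_{h_{i+1}}=1/s_i$, and by (G3) her degree is at most
$$s_i+s_{i+1}\le4\lambda N_{i+j_1+1}\le(C\lambda)^pg(N_{i+j_1})\le g(Cs_i).$$
So the weights are $g$-spread. Moreover, $\lfloor T/2\rfloor+j_1\ge g^*(n)$, which gives $s_{\lfloor T/2\rfloor}\ge n$, while $s_0$ is a constant.

**Equal weights.** Suppose $T\ge\epsilon n$ for some $\epsilon>0$ and infinitely many $n$. Take a star with $n-1$ leaves. One leaf has step size 0 in every round, and all other step sizes are 1. Let $X^\circ$ be the estimate vector on the edge of that leaf, and let $X'$ be the average over the other edges.

If the center holds $H_t$ after round $t$, then the other leaves hold $H_{t-1}$ for $t\ge2$. Writing $u=1-1/(n-1)$, we have $H_1=H_2=(1-u)X^\circ+uX'$, and $H_t=(1-u)X^\circ+uH_{t-2}$ for $t\ge3$. Hence
$$H_t=\big(1-u^{\lceil t/2\rceil}\big)X^\circ+u^{\lceil t/2\rceil}X'.$$
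For large $n$, every voter therefore ends with a convex combination of $X^\circ$ and $X'$ in which $X^\circ$ has weight at least $\epsilon'=1-\exp(-\epsilon/3)$.

With probability tending to 1, all coordinates of $X'$ are within $m\Delta$ of one another. Independently, with constant positive probability, the coordinates of $X^\circ$ are ordered as in $\tau$, with all gaps larger than $m\Delta/\epsilon'$. When both events occur, every voter submits $\tau$. ■
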